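# Recursive Teaching Dimension, Repetition-Free Teaching and the Cost of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A teaching plan is repetition-free if its teaching sets remain distinct after their labels are erased. Doliwa et al. (2014) introduced such plans as the link between recursive teaching and unlabeled compression, and gave classes for which the best repetition-free order, rfRTD, exceeds the recursive teaching dimension, RTD, by one. We determine how large this gap can be for classes of RTD $d\ge 2$ over $n$ instances. If $n\ge Kd$, where $K$ is an absolute constant, the largest gap lies between $\lceil d/(\Lambda+8)\rceil$ and $\lceil d/(\Lambda-2)\rceil$, where $\Lambda=\log(n/d)+\log\log(n/d)$. If $d+3\le n<Kd$, it is $\Theta(n-d)$. In particular, the gap can be linear in $d$. For infinitely many $d$ there are classes with $\mathrm{rfRTD}>15d/14$, whereas $\mathrm{rfRTD}\le\lceil 2.71d\rceil$ always holds. A linear gap also occurs among classes whose VC-dimension is at most their RTD.

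**Keywords:** recursive teaching, repetition-free teaching plans, representation mappings, lower bounds, probabilistic method

## 1. Introduction

A teacher who presents $d$ labeled examples conveys information through the choice of the instances and through their $d$ labels. It is natural to ask whether the labels are needed. We study this question in the recursive teaching model of Zilles et al. (2011), in which concepts are listed in a *teaching plan* and each receives a sample that separates it from all later concepts. The least possible bound on the sample sizes is the recursive teaching dimension (RTD).

Doliwa et al. (2014) call a plan *repetition-free* if no set of instances is used twice, so that the instances alone determine the target. They denote the corresponding parameter by rfRTD. Their Lemma 27 identifies repetition-free plans with the acyclic form of the non-clashing representation mappings that Kuzmin and Warmuth (2007) introduced for unlabeled compression. The difference between rfRTD and RTD therefore measures how far this correspondence is from covering all teaching plans.

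Counting suggests that the difference should be small. A class of RTD $d$ never has more concepts than there are *unlabeled* sets of at most $d$ instances (Samei et al., 2012). Doliwa et al. nevertheless found a class with RTD 2 and rfRTD 3. They also observed that the usual amplification by products breaks down, since the product of two copies has RTD 4 and rfRTD 5. We are not aware of any earlier example with a gap larger than one.

Subsequent work has compared teaching and compression with the VC-dimension. The RTD is at most quadratic in the VC-dimension (Hu et al., 2017), and this is optimal (Hanneke and Shaeiri, 2026; Benevides et al., 2026). Chalopin et al. (2022) showed that the RTD of a maximum class can exceed its VC-dimension. This refutes Theorem 26 of Doliwa et al., which we do not use. Pálvölgyi and Tardos (2020) proved that unlabeled compression can require more instances than the VC-dimension. These results do not compare labeled and unlabeled teaching of the same class.

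Let $\Gamma(n,d)$ be the largest value of $\mathrm{rfRTD}-\mathrm{RTD}$ among classes of RTD $d$ over $n$ instances. Our contributions are as follows.

- **The gap can be linear.** For infinitely many $d$ we have $\Gamma(5d,d)>d/14$, while $\Gamma(n,d)\le\lceil1.71d\rceil$ always holds. A smaller linear gap occurs for classes whose VC-dimension is at most their RTD.

- **We locate, up to an absolute constant factor, the domain size at which $g$ extra instances start to suffice.** Let $1\le g\le d$ and $n\ge Kd$, with $K$ an absolute constant. Then $\Gamma(n,d)\le g$ if $n\ge 3g2^{d/g}$, and $\Gamma(n,d)>g$ if $n\le g2^{d/g}/87$.

- **We determine the order of $\Gamma(n,d)$ for all $d\ge2$ and $n\ge d+3$.** As $n/d\to\infty$, we obtain $\Gamma(n,d)=(1+o(1))\,d/\log(n/d)+O(1)$.

The upper bounds come from a matching argument that encodes the labels in additional instances. Matchings between concepts and samples are a familiar tool in teaching; see, e.g., Simon and Telle (2023). The main work lies in the lower bounds. They show that, despite the counting bound above, a teacher can be forced to encode nearly all $d$ label bits, however the concepts are reordered and the teaching sets rechosen.

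## 2. Definitions, Notation and Known Results

A concept class $\mathcal C$ is a nonempty family of subsets of a finite domain $X$. We identify subsets with their indicator functions. A *sample* $S$ is a set of labeled examples $(x,b)\in X\times\{0,1\}$ with distinct instances, and $X(S)$ is its *instance set*. We write $\mathrm{VCD}$ for the VC-dimension and $\log$ for the logarithm to base 2, and we put $\Phi_g(m)=\sum_{j=0}^g\binom mj$.

### 2.1 Teaching Plans

A *teaching set* for $C$ in $\mathcal C$ is a sample consistent with $C$ and with no other member of $\mathcal C$. The least size of a teaching set for any member of $\mathcal C$ is $\mathrm{TS}_{min}(\mathcal C)$.

**Definition 1** A *teaching plan* for $\mathcal C$ is a sequence $((C_1,S_1),\dots,(C_N,S_N))$ that lists each concept once and in which $S_t$ is a teaching set for $C_t$ in $\{C_t,\dots,C_N\}$. Its *order* is $\max_t|S_t|$. Its *multiplicity* is
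$$\max_{T\subseteq X}|\{t: X(S_t)=T\}|.$$
A plan of multiplicity 1 is *repetition-free*. The least order of a plan is $\mathrm{RTD}(\mathcal C)$, and the least order of a repetition-free plan is $\mathrm{rfRTD}(\mathcal C)$.

In a plan of multiplicity $\mu$, the labels can be replaced by $\lceil\log\mu\rceil$ bits of side information.

For classes over disjoint domains, put $\mathcal C\uplus\mathcal H=\{C\cup H:C\in\mathcal C,\ H\in\mathcal H\}$. We use the following results of Doliwa et al. (2014).

- **(F1)** $\mathrm{rfRTD}(\mathcal C)\le|X|$ (their Section 2.2). If $\mathcal C\ne2^X$, then $\mathrm{RTD}(\mathcal C)\le|X|-1$ (their Lemma 12).
- **(F2)** RTD and VCD are additive under $\uplus$ (their Lemma 16).
- **(F3)** There is a class of RTD 2 over five instances for which the first two items of every plan of order 2 have the same two-element instance set (their Table 1).

### 2.2 Elementary Estimates

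For $1\le r\le m$ we have
$$(m/r)^r\le\binom mr\le\Phi_r(m)\le(em/r)^r .$$
If $\xi$ is a sum of independent indicator variables with mean $E$, Chernoff's bound gives
$$\Pr[\xi\le E/2]\le e^{-E/8}. \tag{1}$$

A pattern in $\{0,1\}^d$ is *even* or *odd* according to its number of ones. Fixing $\alpha<d$ coordinates leaves $2^{d-1-\alpha}$ patterns of each parity. Hence a uniformly random even pattern agrees with $\alpha$ prescribed labels with probability at least $2^{-\alpha}$, unless these labels form a complete odd pattern.

## 3. Repetition-Free Teaching and Matchings

We begin with the upper bound that our constructions will match.

**Theorem 2** Let $\mathcal C$ be a class over $n$ instances with $\mathrm{RTD}(\mathcal C)=d$, let $g\ge0$ be an integer, and put
$$\sigma=\sum_{j=0}^g\binom{n-d}{j}2^{-j}.$$
Then $\mathcal C$ has a plan of order at most $d+g$ whose multiplicity is at most
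$$\left\lceil \frac{2^d}{\sigma}\right\rceil\le\left\lceil\frac{2^{d+g}}{\Phi_g(n-d)}\right\rceil .$$

**Proof** Take a plan of order $d$, and add examples labeled by $C_t$ to each $S_t$ until $|S_t|=d$.

Any set $T\subseteq X$ contains $X(S_t)$ for at most $2^{|T|}$ indices $t$. Indeed, if $t<t'$ are two such indices, then $C_{t'}$ is inconsistent with $S_t$, so $C_t$ and $C_{t'}$ differ on $T$.

Join an index $t$ to every set $T\supseteq X(S_t)$ with $|T|\le d+g$, by an edge of weight $2^{-|T|}$. The total weight at an index is $\sigma2^{-d}$, and the total weight at a set is at most 1. Thus any collection $J$ of indices has at least $\sigma2^{-d}|J|$ neighbors.

Replace each set $T$ by $\lceil2^d/\sigma\rceil$ copies. Hall's theorem now gives a matching that covers all indices. Replace $S_t$ by its matched set, labeled according to $C_t$. The new sample contains $S_t$, so it is still a teaching set. Finally, $\sigma\ge2^{-g}\Phi_g(n-d)$. ■

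**Corollary 3** Let $\mathcal C$ be a class over $n$ instances with $\mathrm{RTD}(\mathcal C)=d$.

1. If $g\ge1$ is an integer and $n\ge3g2^{d/g}$, then $\mathrm{rfRTD}(\mathcal C)\le d+g$.
2. In all cases, $\mathrm{rfRTD}(\mathcal C)\le\lceil2.71d\rceil$.

**Proof** For the first assertion, $d\le g2^{d/g}$ gives $n-d\ge2g2^{d/g}$. Therefore $\sigma\ge((n-d)/(2g))^g\ge2^d$.

For the second, put $g=\lceil1.71d\rceil$. If $n<d+g$, use (F1). Otherwise $\sigma\ge\sum_{j=0}^g\binom gj2^{-j}=(3/2)^g\ge2^d$. ■

## 4. Classes with rfRTD Far Exceeding RTD

Theorem 2 keeps the order of the concepts and only enlarges their teaching sets. A lower bound must also defeat every other ordering and every other choice of teaching sets. We construct classes in which a plan cannot proceed until it has taught exponentially many concepts using the same $d$ instances.

### 4.1 Guards

Fix a set $A\subseteq X$ of $d$ instances. A concept is a *guard* if its pattern on $A$ is odd. A sample is *odd* if it labels all of $A$ and its pattern on $A$ is odd.

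**Lemma 4** Let $M\ge1$ be an integer, and let $\mathcal C$ be a class over $n$ instances that contains a non-guard. Suppose that every sample of size at most $d+g$ has at least one of the following properties:

1. it is odd;
2. it is consistent with more than $M$ guards in $\mathcal C$;
3. it is consistent with at least two non-guards in $\mathcal C$.

Then $\mathrm{RTD}(\mathcal C)\ge d$, and every plan of order at most $d+g$ has multiplicity at least $M/\Phi_g(n-d)$.

**Proof** In such a plan, let $S_t$ be the first teaching set that is not odd. It exists because a non-guard is inconsistent with every odd sample.

The concepts $C_1,\dots,C_{t-1}$ are guards, so all non-guards are still present at step $t$. Hence $S_t$ cannot have property 3, and it must have property 2. At most one of the guards consistent with $S_t$ is still present, so $t-1\ge M$.

Thus the first $M$ instance sets all contain $A$. Only $\Phi_g(n-d)$ sets of size at most $d+g$ contain $A$, and each has size at least $d$. Both assertions follow. ■

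### 4.2 A Linear Gap

Our first construction adds a large *core* of non-guards, each identified by $d$ positive examples outside $A$. Samples with many positive examples outside $A$ will be consistent with many guards. All other samples, except the odd ones, will be consistent with several core concepts.

**Theorem 5** Let $h\ge16$ be an integer and $d=70h$. There is a class $\mathcal C$ over $5d$ instances with $\mathrm{RTD}(\mathcal C)=d$ for which every plan of order at most $75h$ has multiplicity at least $2^h$. In particular, $\mathrm{rfRTD}(\mathcal C)>15d/14$.

**Proof** Let $X$ be the disjoint union of $A$ and $Y$, where $|A|=70h$ and $|Y|=280h$. The class consists of the following concepts, with all random choices independent.

- For each odd pattern on $A$, there is one guard with that pattern. It labels each instance of $Y$ by 0 with probability $1/16$, and by 1 otherwise.
- For each $d$-element set $D\subseteq Y$, there is one core concept whose intersection with $Y$ is $D$. Its pattern on $A$ is a uniformly random even pattern.

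Teach the guards first, each by its pattern on $A$. Then teach each core concept by its $d$ positive examples in $Y$. This shows $\mathrm{RTD}(\mathcal C)\le d$ for every outcome.

We verify the hypothesis of Lemma 4 with $g=5h$ and $M=2^{38h}$. Fix a sample $S$ of size at most $75h$ that is not odd. Let $p$ be its number of positive examples in $Y$, and let $\alpha$ be its number of examples in $A$.

*Case 1: $p>69h$.* There are fewer than $6h$ other examples. Since $(16/15)^{75}<2^7$, the expected number of consistent guards is at least
$$2^{70h-1-\alpha}\,16^{-(6h-\alpha)}\,(15/16)^{75h}\ge2^{39h-1}\ge2M .$$

*Case 2: $p\le69h$.* Put $r=d-p$, so that $h\le r\le70h$ and $\alpha\le r+5h$. At least $200h$ instances of $Y$ do not occur in $S$. Hence at least $\binom{200h}{r}$ sets $D$ agree with $S$ on $Y$, and the expected number of consistent core concepts is at least
$$(200h/r)^r\,2^{-r-5h}=(100h/r)^r\,2^{-5h}.$$
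The function $r\log(100h/r)$ is concave and exceeds $6h$ at both $r=h$ and $r=70h$. The expectation is therefore at least $2^h$.

There are at most $3^{350h}$ samples, and $3^{350h}\exp(-2^h/8)<1$ for $h\ge16$. By (1), there is an outcome in which every count considered above exceeds half its expectation. Lemma 4 applies to this outcome. Since $\Phi_{5h}(280h)\le(56e)^{5h}\le2^{37h}$, the multiplicity is at least $2^h$. ■

Theorem 5 also shows that rfRTD is far from additive. Let $\mathcal H$ be the class of singletons over $3\cdot2^{d+1}$ new instances. By (F2) and Corollary 3, $\mathrm{rfRTD}(\mathcal C\uplus\mathcal H)\le d+2$. This is smaller than $\mathrm{rfRTD}(\mathcal C)$ by $\Omega(d)$.

### 4.3 Matching the Upper Bound

In the preceding construction, a guard has to agree with about $d$ positive and $g$ negative examples. For general $g$, that approach loses a factor $(d/g)^{\Theta(g)}$ in the value of $M$.

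To reduce the loss to $2^{O(g)}$, we hand this task to an intermediate layer of concepts, called *keys*. A key is identified by about $d$ positive examples that form only $g$ blocks. A guard that turns on entire blocks at random agrees with these examples with probability at least $2^{-g}$.

**Theorem 6** Let $d,g,n$ be positive integers such that $\lambda:=\lfloor d/g\rfloor\ge64$ and $\lambda^{12}d\le n\le2^d$. There is a class $\mathcal C$ over $n$ instances with $\mathrm{RTD}(\mathcal C)=d$ for which every plan of order at most $d+g$ has multiplicity at least
$$\frac{2^{d-5g}}{\Phi_g(n-d)} .$$

Apart from rounding, this differs from the last bound in Theorem 2 by a factor $2^{6g}$.

**Proof** Partition $X$ into $A$, $Z$ and $Y$. Here $|A|=d$, and $Z$ is the disjoint union of $\ell=(\lambda^7+2)g$ *blocks* of $\lambda$ instances each. Since $g\lambda\le d$,
$$|Y|\ge(\lambda^{12}-\lambda^7-3)d\ge(\lambda^{11}+2)d. \tag{2}$$
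A block is *full* in a concept or sample if all its instances are labeled 1. Let $F(S)$ be the set of blocks that are full in a sample $S$.

For a set $I$ of blocks, a *random $I$-pattern* on $Z$ makes the blocks in $I$ full. Each other block independently receives a uniformly random pattern different from the all-ones pattern. We need the following estimate.

> **(∗)** Suppose that $S$ has $j$ examples in $Z$, that $F(S)\subseteq I$, and that $S$ has no example in the blocks of $I\setminus F(S)$. Then a random $I$-pattern agrees with $S$ on $Z$ with probability at least $4^{-j}$.

To see this, note first that agreement on the blocks of $I$ is certain. Consider a block outside $I$ on which $S$ has $i\ge1$ examples. It is not full in $S$, so at least $2^{\lambda-i-1}$ admissible patterns agree with $S$. The probability of agreement on this block is at least $2^{-i-1}\ge4^{-i}$, and (∗) follows.

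*The class.* All random choices below are independent.

- **Guards.** There is one guard for each odd pattern on $A$. Each block is made full with probability $1/2$, and otherwise receives a uniformly random pattern from $\{0,1\}^\lambda$. The pattern on $Y$ is uniformly random.

- **Keys.** There is one key for each set $I$ of exactly $g$ blocks. It has a uniformly random even pattern on $A$ and a random $I$-pattern on $Z$. It labels each instance of $Y$ by 0 with probability $1/\lambda$, and by 1 otherwise.

- **Core concepts.** There is one core concept for each $d$-element set $D\subseteq Y$, and its intersection with $Y$ is $D$. It has a uniformly random even pattern on $A$. On $Z$ it has a random $I$-pattern, where $I$ is chosen uniformly among all sets of fewer than $g$ blocks.

For every outcome there is a plan of order $d$. First teach each guard by its pattern on $A$. Next teach each key by the $g\lambda\le d$ positive examples in its full blocks; no other key and no core concept makes all these blocks full. Finally, teach each core concept by its positive examples in $Y$.

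*The hypothesis of Lemma 4.* Put $M=2^{d-5g}$. Fix a sample $S$ of size at most $d+g$ that is not odd, and let $p$ be its number of positive examples in $Y$. At least one of three cases applies.

*Case 1: $|F(S)|\ge g$.* Choose $g$ blocks in $F(S)$. Outside them, $S$ has at most $d+g-g\lambda\le2g-1$ examples. Let $\alpha$ of these lie in $A$. Then $\alpha<d$, so $2^{d-1-\alpha}$ guards agree with $S$ on $A$.

Each such guard makes the chosen blocks full with probability at least $2^{-g}$. On another block containing $i\ge1$ examples, it agrees with $S$ with probability at least $2^{-1-i}\ge4^{-i}$. It agrees with each example in $Y$ with probability $1/2$. The expected number of consistent guards is therefore at least
$$2^{d-1-\alpha}\,2^{-g}\,4^{-(2g-1-\alpha)}\ge2^{d-5g+1}=2M .$$
Note that $2M\ge2^{(\lambda-5)g}\ge\lambda^{3g}$.

*Case 2: $p>d-g$.* There are fewer than $2g$ other examples. Thus $f:=|F(S)|\le2g/\lambda\le g/32$, and at least $\lambda^7g$ blocks contain no example of $S$.

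Consider the keys whose set $I$ consists of $F(S)$ and $g-f$ of these untouched blocks. Their number is at least
$$\binom{\lambda^7g}{g-f}\ge\lambda^{7(g-f)}\ge\lambda^{6g}.$$
Since $p\le d+g\le2g\lambda$, such a key agrees with the positive examples in $Y$ with probability at least
$$(1-1/\lambda)^{2g\lambda}\ge16^{-g}\ge\lambda^{-g}.$$
By (∗) and Section 2.2, it independently agrees with all other examples with probability at least $\lambda^{-2g}$. The expected number of consistent keys is at least $\lambda^{3g}$.

*Case 3: $|F(S)|<g$ and $p\le d-g$.* Put $r=d-p$, so that $g\le r\le d$. By (2), at least $\lambda^{11}d$ instances of $Y$ do not occur in $S$. Hence at least $\binom{\lambda^{11}d}{r}\ge\lambda^{11r}$ core concepts agree with $S$ on $Y$.

Each of them chooses $I=F(S)$ with probability
$$1/\Phi_{g-1}(\ell)\ge(e\ell/g)^{-g}\ge(4\lambda^7)^{-r}.$$
The sample has at most $r+g\le2r$ examples in $A\cup Z$. Given $I=F(S)$, the concept agrees with them with probability at least $4^{-2r}$, by (∗) and because $S$ is not odd. The expected number of consistent core concepts is at least
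$$\lambda^{11r}(4\lambda^7)^{-r}16^{-r}=(\lambda^4/64)^r\ge\lambda^{3g}.$$

*The union bound.* In each case, the relevant count is a sum of independent indicators with mean at least $\lambda^{3g}$. From $d<2g\lambda\le2\lambda^g$ we obtain
$$\lambda^{3g}\ge64\lambda^{2g}>16d^2.$$
By (1), the probability that this count is at most half its mean is less than $e^{-2d^2}$. Since $n\le2^d$, the number of samples of size at most $d+g$ is at most
$$(2n+1)^{d+g}\le2^{2d(d+2)}\le e^{2d^2}.$$
So there is an outcome in which all the counts exceed half their means. In this outcome, samples in Case 1 have property 2 of Lemma 4, and samples in Cases 2 and 3 have property 3. The lemma completes the proof. ■

### 4.4 Classes with VCD at Most RTD

The classes above shatter every set of $d+g$ instances that does not contain $A$. One might therefore suspect that a large gap requires the VC-dimension to exceed the RTD. We show that it does not, using a lemma that transfers multiplicity bounds to products.

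**Lemma 7** Let $\mathcal H$ be a class over $W$, and let $\mu$ be the number of subsets of $W$ of size at least $\mathrm{TS}_{min}(\mathcal H)$. If $\mathrm{rfRTD}(\mathcal C\uplus\mathcal H)\le k$, then $\mathcal C$ has a plan of order at most $k-\mathrm{TS}_{min}(\mathcal H)$ and multiplicity at most $\mu$.

**Proof** Take a repetition-free plan of order at most $k$ for $\mathcal C\uplus\mathcal H$. For $C\in\mathcal C$, let $C\cup H_C$ be the first concept in this plan whose restriction to $X$ is $C$. Split its teaching set into a sample $S'_C$ on $X$ and a sample $S''_C$ on $W$.

At this step all concepts $C\cup H$ are present. Thus $S''_C$ is a teaching set for $H_C$ in $\mathcal H$, which gives $|S''_C|\ge\mathrm{TS}_{min}(\mathcal H)$ and $|S'_C|\le k-\mathrm{TS}_{min}(\mathcal H)$.

Order $\mathcal C$ by these first occurrences. If $C'$ comes after $C$, then $C'\cup H_C$ is still present when $C\cup H_C$ is taught. It is consistent with $S''_C$, so $C'$ must be inconsistent with $S'_C$. The samples $S'_C$ therefore form a plan for $\mathcal C$.

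If $S'_C$ and $S'_{C'}$ have the same instance set and $C\ne C'$, then $S''_C$ and $S''_{C'}$ have different instance sets. This bounds the multiplicity by $\mu$. ■

We apply the lemma to a class in which every concept lacks at most one of its neighbors in the Boolean cube. This choice is modeled on the example of Rubinstein et al. (2009), discussed in Section 4.4 of Doliwa et al. (2014).

**Theorem 8** For every integer $h\ge16$, there is a class $\mathcal C'$ with
$$\mathrm{VCD}(\mathcal C')\le\mathrm{RTD}(\mathcal C')=2870h-1\qquad\text{and}\qquad\mathrm{rfRTD}(\mathcal C')>\mathrm{RTD}(\mathcal C')+5h .$$

**Proof** Let $d=70h$, $t=4d$ and $|W|=10t$. For each $t$-element set $T\subseteq W$, choose a subcube $Q_T$ of $\{0,1\}^W$ with free coordinates $T$, so that distinct chosen subcubes have Hamming distance at least 3.

This can be done greedily. At any stage, the number of points whose $T$-subcube lies within distance 2 of an earlier choice is at most
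$$\binom{10t}{t}\,2^t\,\Phi_2(10t)\,2^t\le(40e)^t\cdot100t^2<2^{10t}.$$

Let $\mathcal H$ consist of the points outside all the $Q_T$. The same estimate shows that $\mathcal H$ is nonempty. No set $W\setminus T$ is shattered, so $\mathrm{VCD}(\mathcal H)\le36d-1$.

A point of $\mathcal H$ has at most one neighbor in any one $Q_T$, and it cannot have neighbors in two of them. It therefore has at least $40d-1$ neighbors in $\mathcal H$, each of which requires its own example in a teaching set. Together with (F1), this gives
$$\mathrm{TS}_{min}(\mathcal H)=\mathrm{RTD}(\mathcal H)=40d-1.$$

Take $\mathcal C$ from Theorem 5 and put $\mathcal C'=\mathcal C\uplus\mathcal H$. As $\mathrm{VCD}(\mathcal C)\le5d$, (F2) yields $\mathrm{VCD}(\mathcal C')\le41d-1=\mathrm{RTD}(\mathcal C')$.

If $\mathrm{rfRTD}(\mathcal C')\le41d-1+5h$, then Lemma 7 gives a plan for $\mathcal C$ of order at most $75h$ and multiplicity at most $2800h+1<2^h$. This contradicts Theorem 5. ■

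## 5. Repetition-Free Teaching and Domain Size

We now translate the multiplicity bounds into bounds on $\Gamma(n,d)$.

**Lemma 9** For $n\ge d$, we have $\Gamma(n+1,d+1)\ge\Gamma(n,d)$. Moreover, $\Gamma(n,d)\ge1$ whenever $d\ge2$ and $n\ge d+3$.

**Proof** Let $\mathcal H$ consist of both concepts over one new instance. Passing from $\mathcal C$ to $\mathcal C\uplus\mathcal H$ raises RTD by exactly one, by (F2). It raises rfRTD by at least one, by Lemma 7 with $\mu=1$. This proves the first assertion.

It remains to show $\Gamma(n,2)\ge1$ for $n\ge5$. Add $n-5$ instances, labeled 0 by every concept, to the class in (F3). Deleting their examples from a plan leaves a plan for the original class, so the RTD is still 2. In any plan of order 2, the first two instance sets are equal and of size 2 after this deletion. Hence they were already equal before it. ■

**Theorem 10** There is an absolute constant $K$ such that the following holds for all integers $1\le g\le d$ and $n\ge Kd$.

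1. If $n\ge3g2^{d/g}$, then $\Gamma(n,d)\le g$.
2. If $n\le g2^{d/g}/87$, then $\Gamma(n,d)>g$.

**Proof** The first assertion is Corollary 3.

For the second, we may replace $g$ by the largest integer in $[g,d]$ that satisfies the hypothesis. Put $x=d/g\ge1$. Then $2^x/x\ge87K$, so choosing $K$ large makes $x$ as large as we wish. In particular, we may assume
$$x\ge64\qquad\text{and}\qquad2^{x/2}\ge87x^{13}.$$
Since $g+1\le2g\le d$, the maximality of $g$ gives
$$n>\frac{(g+1)2^{d/(g+1)}}{87}\ge\frac{d\,2^{x/2}}{87x}\ge x^{12}d .$$
Also $n\le g2^x\le(2^x)^g=2^d$. Thus Theorem 6 applies. As $32e<87$,
$$\Phi_g(n-d)\le(en/g)^g<2^{d-5g},$$
so the class in that theorem has no repetition-free plan of order at most $d+g$. ■

For example, for large $d$, the largest domain on which a class of RTD $d$ can have a gap of at least two has $\Theta(2^d)$ instances.

**Corollary 11** There is an absolute constant $K$ such that the following holds for all $d\ge2$.

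1. If $n\ge Kd$ and $\Lambda=\log(n/d)+\log\log(n/d)$, then
$$\left\lceil\frac d{\Lambda+8}\right\rceil\le\Gamma(n,d)\le\left\lceil\frac d{\Lambda-2}\right\rceil .$$
2. If $d+3\le n<Kd$, then $\Gamma(n,d)=\Theta(n-d)$, with absolute implied constants.

**Proof** Take $K$ sufficiently large, and at least as large as in Theorem 10. Put $\rho=n/d$ and $\varphi(x)=2^x/x$, so that $g2^{d/g}=d\,\varphi(d/g)$. The function $\varphi$ is convex for $x>0$ and increasing for $x\ge2$.

Suppose that $\rho\ge K$. For $g=\lceil d/(\Lambda-2)\rceil$ we have $1\le d/g\le\Lambda-2$, and hence
$$\varphi(d/g)\le\max\left\{2,\ \frac{\rho\log\rho}{4(\Lambda-2)}\right\}\le\frac\rho3 .$$
Theorem 10 gives the upper bound.

For the lower bound, put $g=\lfloor d/(\Lambda+8)\rfloor$. If $g=0$, use Lemma 9. Otherwise
$$\varphi(d/g)\ge\frac{256\,\rho\log\rho}{\Lambda+8}\ge87\rho ,$$
and Theorem 10 gives $\Gamma(n,d)\ge g+1$.

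Now suppose that $d+3\le n<Kd$. Put $m=n-d$ and $d'=\lfloor m/K\rfloor<d$. By (F1), $\Gamma(n,d)\le m$. If $d'<2$, then $m<2K$, and the bound $\Gamma(n,d)\ge1$ suffices. If $d'\ge2$, Lemma 9 gives $\Gamma(n,d)\ge\Gamma(m+d',d')$. The ratio $(m+d')/d'$ lies between $K$ and $2K+1$, so the first assertion yields $\Gamma(m+d',d')=\Omega(d')=\Omega(m)$. ■

## 6. Conclusions

The correspondence between repetition-free plans and acyclic non-clashing representation mappings extends to arbitrary teaching plans at the cost of a constant factor in the order. It does not extend with a sublinear additive loss. On domains much larger than $d$, the worst-case loss is $(1+o(1))\,d/\log(n/d)+O(1)$ instances, essentially the number needed to encode $d$ label bits.

Two questions remain. The first is the exact value of $\limsup_{d\to\infty}\max_n\,(d+\Gamma(n,d))/d$, which our results place between $15/14$ and $2.71$. The second is whether a linear gap persists for non-clashing representation mappings that need not be acyclic. Lemma 4 depends on the ordering of the concepts, so our lower bounds do not apply to such mappings, or to general unlabeled compression schemes.

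## References

F. Benevides, A. da Cunha, A. Ibiapina, and R. Fernandes Moura. Quadratic lower bounds for recursive teaching, no-clash teaching and stable sample compression. arXiv:2612.21318, 2026.

J. Chalopin, V. Chepoi, S. Moran, and M. K. Warmuth. Unlabeled sample compression schemes and corner peelings for ample and maximum classes. *Journal of Computer and System Sciences*, 127:1–28, 2022.

T. Doliwa, G. Fan, H. U. Simon, and S. Zilles. Recursive teaching dimension, VC-dimension and sample compression. *Journal of Machine Learning Research*, 15:3107–3131, 2014.

S. Hanneke and A. Shaeiri. Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478, 2026.

L. Hu, R. Wu, T. Li, and L. Wang. Quadratic upper bound for recursive teaching dimension of finite VC classes. In *Conference on Learning Theory*, pages 1147–1156, 2017.

D. Kuzmin and M. K. Warmuth. Unlabeled compression schemes for maximum classes. *Journal of Machine Learning Research*, 8:2047–2081, 2007.

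D. Pálvölgyi and G. Tardos. Unlabeled compression schemes exceeding the VC-dimension. *Discrete Applied Mathematics*, 276:102–107, 2020.

B. I. P. Rubinstein, P. L. Bartlett, and J. H. Rubinstein. Shifting: One-inclusion mistake bounds and sample compression. *Journal of Computer and System Sciences*, 75(1):37–59, 2009.

R. Samei, P. Semukhin, B. Yang, and S. Zilles. Sauer's bound for a notion of teaching complexity. In *Algorithmic Learning Theory*, pages 96–110, 2012.

H. U. Simon and J. A. Telle. MAP- and MLE-based teaching. arXiv:2307.05252, 2023.

S. Zilles, S. Lange, R. Holte, and M. Zinkevich. Models of cooperative teaching and learning. *Journal of Machine Learning Research*, 12:349–384, 2011.
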